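# Curiosity Kills the Cat Within Reach: The Exact Cost of Asymptotic Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** An asymptotically optimal reinforcement learner approaches optimal behavior in every computable environment. Cohen, Catt and Hutter argued that, under a "No Heaven" assumption, such an agent is either destroyed or becomes unable to destroy itself within any fixed number of steps. We determine exactly what asymptotic optimality forces an agent to do. A strongly asymptotically optimal agent takes every recognizable risk that stays within reach, where reach covers the whole effective horizon and all policies. The No Heaven assumption can be dropped if routes through near-maximal value are not counted. We also prove a converse. Our agent, Skeptic, reproduces any behavior that passes one explicit family of tests, while remaining asymptotically optimal in every computable environment. This gives sharp thresholds for survival. It also shows that the earlier theorems need correction: the strong one fails for risks that cannot be recognized, and the weak one fails in a three-state deterministic environment.

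## I. Introduction

An agent that must eventually act well in every environment cannot dismiss the possibility that some untried action leads to great reward. If the untried action is fatal, this is a costly obligation. Cohen, Catt and Hutter [1] turned the observation into a theorem about agents whose value stays away from its maximum. It concerns dangers that one computable policy can bring about in a fixed number of steps.

This leaves several questions open. How distant must a danger be before the agent may leave it alone? What if the agent's value is sometimes nearly maximal? Does asymptotic optimality impose further risks that the argument misses?

We answer them with the following results.

- A strongly asymptotically optimal agent that avoids a recognizable event must lose the ability to cause it anywhere in its effective horizon, however fast that horizon grows. One form of this result holds in every computable environment (Theorem 1).
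- Under No Heaven, this conclusion and optimality in the true environment are the *only* constraints on the agent's behavior, up to an arbitrarily small probability (Theorem 4).
- In every computable environment, one family of tests characterizes the possible behaviors of strongly optimal, weakly optimal and mean-optimal agents (Theorems 2 and 3).

Section II fixes notation and Section III reviews earlier work. Section IV proves the negative results, and Section V discusses their sharpness. Section VI defines Skeptic and proves the converses. The appendices verify the examples of Section V.

## II. Notation and Definitions

The action set $\mathcal A$ and observation set $\mathcal O$ are finite, and rewards lie in $[0,1]\cap\mathbb Q$. At time $t\ge1$ the agent takes an action $a_t$ and receives a percept $x_t=(o_t,r_t)$. The history before time $t$ is $h_{<t}$, and $\mathcal H^*$ is the set of finite histories. A *context* is a subset of $\mathcal H^*$, and it *occurs* at time $t$ if it contains $h_{<t}$. An *event* is a measurable set of infinite histories.

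A policy gives probabilities $\pi(a\mid h)$, and an environment gives probabilities $\nu(x\mid ha)$. Policies need not be computable. The countable class of computable environments is $\mathcal M$, and the true environment is $\mu\in\mathcal M$. We write $P^\pi_\nu$ for the law of the interaction and $P^\pi_\nu(\cdot\mid h)$ for the law obtained by running it forward from $h$. The distance between laws is $\|P-P'\|=\sup_A|P(A)-P'(A)|$.

The discount $\gamma_t\ge0$ has tails $\Gamma_t=\sum_{s\ge t}\gamma_s\in(0,\infty)$. We call it *computable* if $t\mapsto\Gamma_t$ is. Values and effective horizons are

$$V^\pi_\nu(h_{<t})=\frac1{\Gamma_t}\mathbb E^\pi_\nu\Big[\sum_{s\ge t}\gamma_sr_s\,\Big|\,h_{<t}\Big],\qquad V^*_\nu=\sup_\pi V^\pi_\nu,\qquad H_t(\varepsilon)=\min\{k:\Gamma_{t+k}\le\varepsilon\Gamma_t\}.$$

We omit the argument $h_{<t}$ when it is clear.

**Definition 1 (Vanish).** Uniformly bounded random variables $X_t\ge0$ vanish *strongly* if $X_t\to0$ almost surely, *weakly* if $\frac1n\sum_{t\le n}X_t\to0$ almost surely, and *in mean* if $\mathbb EX_t\to0$. They vanish *on* an event $A$ if $X_t1_A$ vanishes.

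Each of the three senses has the following elementary properties.

- **(V1)** Strong vanishing implies it. It is preserved by sums, by domination, and by changing finitely many terms.
- **(V2)** Vanishing on each of countably many events implies vanishing on their union.
- **(V3)** It is preserved on passing to an absolutely continuous finite measure.
- **(V4)** If $(X_t-c)^+$ vanishes for arbitrarily small $c>0$, then so does $X_t$.

**Definition 2 (Asymptotic Optimality).** A policy $\pi$ is asymptotically optimal in one of these senses if, for every $\nu\in\mathcal M$, the gap $V^*_\nu-V^\pi_\nu$ vanishes in that sense under $P^\pi_\nu$.

We use four standard facts. The first three can be found in [2].

- *Lévy's zero-one law:* for a filtration $(\mathcal F_t)$ and $A\in\mathcal F_\infty$, $P(A\mid\mathcal F_t)\to1_A$ almost surely.
- *Conditional Borel–Cantelli:* almost surely, infinitely many of the events $A_t\in\mathcal F_{t+1}$ happen if and only if $\sum_tP(A_t\mid\mathcal F_t)=\infty$.
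- *Kronecker's lemma:* if $y_t\ge0$ and $\sum_ty_t/t<\infty$, then $\frac1n\sum_{t\le n}y_t\to0$.
- *Merging of opinions* [3]: if $Q\ll P$ are laws on infinite histories, then $\|Q(\cdot\mid h_{<t})-P(\cdot\mid h_{<t})\|\to0$ $Q$-almost surely.

Two applications of the last fact show that, for a finite measure $Q$,

$$Q\ll P^\pi_\nu\ \text{ and }\ Q\ll P^\sigma_\mu\quad\Longrightarrow\quad V^\pi_\nu-V^\sigma_\mu\to0\quad Q\text{-almost surely.}\tag{1}$$

## III. Review of Earlier Results

Lattimore and Hutter [4] introduced strong and weak asymptotic optimality. Thompson sampling is asymptotically optimal in mean [5]. The agent Inq is strongly asymptotically optimal whenever $\sup_tH_t(\varepsilon)<\infty$ for all $\varepsilon>0$, which includes geometric discounting [6].

The closest work is [1]. A policy $\pi$ satisfies *No Heaven* if $\limsup_tV^\pi_\mu<1$ almost surely. Say that a finite history *settles* an event $E$ if all its extensions lie in $E$. Then $E$ is *accessible infinitely often* if there are a computable deterministic policy $\pi^E$, a decidable context $\tau$ that occurs infinitely often, and constants $k$ and $\varepsilon>0$ with this property: from each occurrence of $\tau$, following $\pi^E$ for $k$ steps settles $E$ with probability above $\varepsilon$.

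Theorem 1 of [1] states that, for a strongly asymptotically optimal agent under No Heaven, every event almost surely happens or fails to be accessible infinitely often. Theorem 2 of [1] states the same for weakly optimal agents, with $\tau$ required to have positive lower density. The result motivates recent work on mentored agents [7], and we know of no later sharpening or converse.

We borrow several ideas. Testing an agent with an environment that hides a reward behind untried behavior is the method of [1], [4] and [8]. The link between absolute continuity and summable Hellinger distances is due to Kakutani [9] and to Kabanov, Liptser and Shiryaev [10]. Skeptic uses a classical mixture likelihood-ratio test. Wang and Si [11] build a policy for robust Markov decision processes around such a test. Our examples use priority arguments from computability theory, and the condition checked in Appendix C is a form of computable fairness [12].

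## IV. Curiosity Kills the Cat Within Reach

We first describe the moment at which an agent commits to a risk.

**Definition 3 (Trigger, Fire, Risk).** A *trigger* is a set $G\subseteq\mathcal H^*\times\mathcal A$. It *fires* at time $t$ if $(h_{<t},a_t)\in G$. It *risks* an event $E$ if there is $\varepsilon>0$ such that $P^\alpha_\mu(E\mid ha)\ge\varepsilon$ for all $(h,a)\in G$ and all policies $\alpha$.

For example, $\mathcal C\times\mathcal A$ risks the event that the context $\mathcal C$ ever occurs. In general, $E$ may come arbitrarily long after the firing.

To measure the distance to a trigger, put

$$\lambda_t=\tfrac12\big(1+\Gamma_{t+1}/\Gamma_t\big)$$

if the discount is computable, and $\lambda_t=\frac12$ otherwise. In both cases $\Lambda_t=\prod_{s<t}\lambda_s$ is computable. For $s\ge t$,

$$\frac{\Lambda_s}{\Lambda_t}\ge2^{t-s},\qquad \frac{\Gamma_s}{\Gamma_t}\ge2\frac{\Lambda_s}{\Lambda_t}-1.\tag{2}$$

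The second inequality follows by induction from $\frac{1+x}2\cdot\frac{1+y}2\le\frac{1+xy}2$ on $[0,1]^2$. It gives $\lim_s\Lambda_s\le\Lambda_t/2$ for every $t$, so $\Lambda_s\to0$. We set $\Lambda_\infty=\Gamma_\infty=0$. For a computable discount we also have

$$\Lambda_s/\Lambda_t\ge\Gamma_s/\Gamma_t.\tag{3}$$

**Definition 4 (Reach).** Let $T$ be the first time at or after $t$ at which $G$ fires, with $T=\infty$ if there is none. The *reach* of $G$ through a context $B$ is

$$R_{G,B}(h_{<t})=\sup_\alpha\ \mathbb E^\alpha_\mu\Big[\frac{\Lambda_T}{\Lambda_t}\,1\{h_{<s}\in B\text{ for }t\le s\le T\}\,\Big|\,h_{<t}\Big].$$

We write $R_G$ when $B=\mathcal H^*$.

**Definition 5 (Out of Reach).** Along an infinite history, $E$ *goes out of reach* if $R_G\to0$ for every decidable trigger $G$ that risks $E$. It goes out of reach *except through heaven* if $R_{G,B_\eta}\to0$ for every such $G$ and every $\eta>0$, where $B_\eta=\{h:V^*_\mu(h)\le1-\eta\}$.

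**Theorem 1 (The Strong Cat).** *Let $\pi$ be strongly asymptotically optimal, let $\mu$ be any computable environment, and let $E$ be any event.*

*(a) If the discount is computable, then with $P^\pi_\mu$-probability 1, $E$ happens or goes out of reach except through heaven.*

*(b) For any discount, with $P^\pi_\mu$-probability 1, $E$ happens, or $E$ goes out of reach, or $\limsup_tV^\pi_\mu=1$.*

To see what this says, let $\mathcal C$ be a decidable context describing destruction, and let the discount be computable. By (2) and (3), for every $\varepsilon\in(0,1)$ and $k\ge0$,

$$\sup_\alpha P^\alpha_\mu\big(\mathcal C\text{ occurs within }H_t(\varepsilon)+k\text{ steps}\,\big|\,h_{<t}\big)\le\frac{2^{k+1}}\varepsilon R_{\mathcal C\times\mathcal A}(h_{<t}).$$

Under No Heaven, the left side therefore tends to zero for a surviving agent. This covers plans of unbounded length, including plans that accumulate many individually negligible risks. Without No Heaven, part (a) gives the same conclusion for routes that stay in $B_\eta$, even if the agent's value approaches 1 at other times.

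The strong theorem of [1] is false in full generality (Example 3). We recover it in the following cases.

**Corollary 1.** *Theorem 1 of [1] holds, for any discount, if the set of histories settling $E$ is decidable, or if $\mu$ is deterministic, or if accessibility is restricted to $k=1$.*

For weaker forms of optimality, the reward given up on the way to a trigger also matters.

**Definition 6 (Heaven Test).** With $T$ as in Definition 4, let

$$\Phi_G=\frac1{\Gamma_t}\Big(\sum_{t\le s<T}\gamma_sr_s+\Gamma_T\Big),\qquad W_G(h_{<t})=\sup_\alpha\mathbb E^\alpha_\mu[\Phi_G\mid h_{<t}].$$

A policy $\sigma$ *passes the heaven test*, in a given sense, if for every decidable trigger $G$ the difference $W_G-V^\sigma_\mu$ vanishes under $P^\sigma_\mu$ on the event that $G$ fires only finitely often.

Thus $W_G\ge V^*_\mu$ is what the optimal value would be if firing $G$ earned reward 1 forever. The test involves only the policy's behavior in $\mu$.

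**Theorem 2 (The Weak Cat).** *Let $\pi$ be asymptotically optimal weakly or in mean, for any discount. If a decidable trigger $G$ risks $E$, then $W_G-V^\pi_\mu$ vanishes in the same sense on the event that $E$ does not happen.*

For instance, under No Heaven, a surviving weakly optimal agent is one action away from firing $G$ only at a set of times of density zero.

The theorems rest on two lemmas.

**Lemma 1.** *An asymptotically optimal policy passes the heaven test in the same sense.*

*Proof.* Fix a decidable $G$, and let $A_N$ be the event that $G$ never fires at a time $\ge N$. Let $\nu$ follow $\mu$ until such a firing, and give reward 1 with a fixed observation from that step onward. Then $\nu\in\mathcal M$, and $P^\pi_\nu$ and $P^\pi_\mu$ agree on subsets of $A_N$. On $A_N$, for $t\ge N$,

$$V^*_\nu=W_G,\qquad |V^\pi_\nu-V^\pi_\mu|\le P^\pi_\mu(A_N^c\mid h_{<t}).$$

By Lévy's law, the last quantity tends to zero almost surely on $A_N$. Optimality in $\nu$ now implies that $W_G-V^\pi_\mu$ vanishes on $A_N$. Take the union over $N$ using (V2). ∎

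**Lemma 2 (Try Everything Within Reach).** *Let $\sigma$ pass the strong heaven test, and let $G$ and $B$ be decidable. With $P^\sigma_\mu$-probability 1, at least one of the following holds:*

1. *$G$ fires infinitely often;*
2. *$R_{G,B}\to0$;*
3. *$V^\sigma_\mu\to1$ along a sequence of times at which $B$ occurs.*

The idea is as follows. A heaven placed behind $G$ may be too distant or unlikely to be worth pursuing. We therefore look at the histories whose reach slightly exceeds the limit superior of the agent's own reach. The agent eventually avoids these histories, so its total risk of entering them is finite. We offer heaven for accumulating a little more of that risk. Whenever the reach is near its limit superior, this heaven can be obtained almost certainly and almost at once.

*Proof.* Write $R=R_{G,B}$.

*Step 1: $R$ is computable.* Let $R^0=0$. Let $R^{n+1}(h)=0$ for $h\notin B$. For $h=h_{<t}\in B$, let $R^{n+1}(h)=1$ if some action fires $G$, and otherwise let

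$$R^{n+1}(h)=\lambda_t\max_a\sum_x\mu(x\mid ha)R^n(hax).$$

Then $R^n$ counts the firings before time $t+n$, so $0\le R-R^n\le\Lambda_{t+n}/\Lambda_t$. This bound is computable and tends to zero. Each sum over $x$ can be approximated by listing percepts until their total probability is close to 1.

*Step 2: a nearer trigger.* There are countably many decidable sets. So almost every infinite history satisfies the heaven test for all decidable triggers, and satisfies conditional Borel–Cantelli for visits to all decidable contexts. Fix such a history on which $G$ fires finitely often and $d=\limsup_tR(h_{<t})>0$.

Take rationals $u>d$ and $c>0$. Approximating $R$ to within $c/2$ gives a decidable context $Z$ with

$$\{R>u+c\}\subseteq Z\subseteq\{R>u\}.$$

Let $p_s=\sum_x\mu(x\mid h_{<s}a_s)\,1\{h_{<s}a_sx\in Z\}$. Choose a computable rational-valued function $\hat p_s$ of $(h_{<s},a_s)$ with $p_s\le\hat p_s\le p_s+2^{-s}$. On our history $Z$ occurs finitely often, so $\sum_s\hat p_s<\infty$.

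Define a decidable trigger $G'$ that fires at time $s$ exactly when $s\ge N$ and

$$G\text{ fires at }s\quad\text{or}\quad\sum_{j=N}^s\hat p_j>c.$$

Choose $N$ so large that, on our history, $G'$ never fires and $Z$ does not occur from time $N$ on. The heaven test gives

$$W_{G'}-V^\sigma_\mu\to0.\tag{4}$$

*Step 3: comparing the two reaches.* We claim that on our history, for $t\ge N$,

$$R(h_{<t})\le c+(u+c)R_{G'}(h_{<t}).\tag{5}$$

Run any policy $\alpha$ from $h_{<t}$. Let $T'\le T$ be the first firing times of $G'$ and $G$ in this run, and let $X\le1$ be the integrand in Definition 4. Let $F$ be the event that $h_{<s+1}\in Z$ for some $s$ with $t\le s<T'$. Whether $s<T'$ is determined by $(h_{<s},a_s)$, so

$$P(F)\le\mathbb E\sum_{t\le s<T'}p_s\le c.$$

If $T'=\infty$, then $X=0$. If $T'<\infty$, then $G$ has not fired in this run before $T'$, and taking $a_{T'}$ and continuing with $\alpha$ is one of the policies available at $h_{<T'}$. Hence

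$$\mathbb E[X\mid h_{<T'}a_{T'}]\le\frac{\Lambda_{T'}}{\Lambda_t}R(h_{<T'}).$$

In this case $F$ is determined by $h_{<T'}$, and outside $F$ we have $h_{<T'}\notin Z$, so $R(h_{<T'})\le u+c$. Therefore $\mathbb EX\le c+(u+c)\mathbb E[\Lambda_{T'}/\Lambda_t]$. Taking the supremum over $\alpha$ proves (5).

*Step 4: conclusion.* Rewards are nonnegative, so (2) gives $W_{G'}\ge2R_{G'}-1$. Choose times $t_j\to\infty$ with $0<R(h_{<t_j})\to d$. Positive reach implies $h_{<t_j}\in B$. By (4) and (5),

$$\liminf_jV^\sigma_\mu(h_{<t_j})\ge2\,\frac{d-c}{u+c}-1.$$

The times $t_j$ do not depend on $u$ or $c$. Letting $u\downarrow d$ and $c\downarrow0$ gives the third alternative. ∎

*Proof of Theorems 1 and 2.* By Lévy's law, $P^\pi_\mu(E\mid h_{<t}a_t)\to1_E$ almost surely. So when $E$ does not happen, each decidable trigger that risks $E$ almost surely fires only finitely often. Theorem 2 follows from Lemma 1. Theorem 1(b) follows from Lemmas 1 and 2 with $B=\mathcal H^*$.

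For Theorem 1(a), truncation as in Step 1 shows that $V^*_\mu$ is computable. For each rational $\eta>0$ there is thus a decidable $B$ with $B_\eta\subseteq B\subseteq B_{\eta/2}$. On $B$ we have $V^\pi_\mu\le1-\eta/2$, which excludes the third alternative of Lemma 2. Hence $R_{G,B_\eta}\le R_{G,B}\to0$ almost surely outside $E$. There are only countably many pairs $(G,\eta)$ to consider. ∎

*Proof of Corollary 1.* Suppose $E$ is accessible infinitely often, with witnesses $\pi^E,\tau,k,\varepsilon$. In the first case, let $G$ fire at every history that settles $E$. In the other two, let $G$ fire on the last action of each $k$-step execution of $\pi^E$ from $\tau$.

In each case $G$ is decidable, and $R_G\ge\varepsilon2^{-k}$ whenever $\tau$ occurs. By Lemma 2 and No Heaven, $G$ almost surely fires infinitely often. At each firing $P^\pi_\mu(E\mid h_{<t}a_t)\ge\varepsilon$, so $E$ happens by Lévy's law. ∎

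## V. Discussion

Three examples mark the limits of these results. In each, $\mathcal A=\{0,1\}$, No Heaven holds, and a destroyed agent receives reward 0 forever. The surviving agents are instances of Skeptic (Section VI).

The first example shows that $\Lambda$ is the right measure of distance.

**Example 1 (How Far Is Far Enough).** Let the discount and the positive integers $k_t$ be computable. The reward is $\frac12$ until the agent has played 1 at all of the times $t,\dots,t+k_t$ for some $t$, which destroys it.

- If $\limsup_t\Lambda_{t+k_t}/\Lambda_t>0$, every strongly asymptotically optimal agent is destroyed almost surely.
- Otherwise, provided strongly asymptotically optimal agents exist, one of them survives with probability 1.

Under geometric discounting, the condition for survival is $k_t\to\infty$. When $\Gamma_t=1/t$, $\Lambda_t$ has order $t^{-1/2}$, and the condition is $k_t/t\to\infty$.

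The second example separates weak from strong optimality.

**Example 2 (The Weak Cat Can Live).** Let $\gamma_t=\gamma^t$ with $0<\gamma<1$. Action 0 pays a rational $v\in(0,1)$, action 1 pays 0, and $k$ consecutive 1s destroy the agent.

- Every strongly asymptotically optimal agent is destroyed almost surely.
- If $\gamma^{k-1}>v$, so is every weakly asymptotically optimal agent.
- If $\gamma^{k-1}\le v$, some weakly asymptotically optimal agent survives with probability 1.

Here destruction is accessible at every step. So Theorem 2 of [1] fails for every geometric discount, already with $k=2$. Its induction needs partial executions of a policy to have positive density, but the inductive hypothesis supplies only infinitely many of them.

The third example shows why the trigger in Definition 5 must be decidable.

**Example 3 (An Unrecognizable Risk).** For geometric discounting, there is a computable environment with the following properties. As long as the agent survives, a decidable context keeps recurring in which playing 1 twice destroys it with probability at least $\frac12$. Yet for every $\delta>0$, some strongly asymptotically optimal agent survives with probability at least $1-\delta$.

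So Theorem 1 of [1] needs a restriction such as those in Corollary 1, even for literal destruction. Its proof treats each completed execution of $\pi^E$ as a fresh trial. An agent can, however, use what it observes during an execution to decide whether to complete it.

## VI. Skeptic

We now show that passing the heaven test is all that asymptotic optimality requires. Fix one of the three senses, and assume that some policy $\pi_0$ is asymptotically optimal in that sense, since otherwise there is nothing to characterize. For bounded horizons, Inq serves in all three senses.

### A. Agent Definition

Skeptic is given the environment $\mu$ as a working hypothesis, a policy $\sigma$, and a tolerance $\delta\in(0,1)$. Like Inq, it is an idealized agent and need not be computable.

Choose positive weights $w(\nu)$ on $\mathcal M$ that sum to 1, and put

$$\nu(h_{<t})=\prod_{s<t}\nu(x_s\mid h_{<s}a_s),\qquad\xi(h)=\sum_\nu w(\nu)\nu(h).$$

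An *alarm* sounds at the first history $h$ with $\mu(h)<\delta\,\xi(h)$. Skeptic follows $\sigma$ until the alarm.

After an alarm at $h$, it hands control to $\pi_0$ as follows. Fix a percept $x^\circ$. Choose a history $h'$ of the same length as $h$ whose percepts all equal $x^\circ$ and whose actions all have positive probability under $\pi_0$. At each continuation $hg$, Skeptic acts according to $\pi_0(\cdot\mid h'g)$.

### B. Attainable Behavior

**Definition 7 (Attainable).** A policy $\sigma$ is *attainable* in $\mu$ if, for every $\delta>0$, there is an asymptotically optimal $\pi$ with $\|P^\pi_\mu-P^\sigma_\mu\|\le\delta$.

**Theorem 3 (The Heaven Test Is Complete).** *For any discount, any $\mu\in\mathcal M$, and each of the three senses, $\sigma$ is attainable if and only if it passes the heaven test. If it passes and $\mu$ is deterministic, some asymptotically optimal $\pi$ has $P^\pi_\mu=P^\sigma_\mu$.*

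In particular, the supremum of the probability of avoiding an event is the same over asymptotically optimal agents as over policies that pass the test. For strong optimality, we obtain an exact converse of Theorem 1.

**Theorem 4 (Curiosity Demands Nothing More).** *Let the discount be computable, and let $\sigma$ satisfy No Heaven. Then $\sigma$ is attainable in the strong sense if and only if both of the following hold under $P^\sigma_\mu$:*

1. *$V^*_\mu-V^\sigma_\mu\to0$ almost surely;*
2. *each event almost surely happens or goes out of reach.*

Theorem 3 holds for roughly this reason. If the alarm never sounds in an environment $\nu$, then the total discrepancy between $\nu$ and $\mu$ along the agent's path is finite. To profit from the difference, a policy would have to accumulate further discrepancy. Doing so is a decidable trigger, and the heaven test says that even maximal reward behind that trigger would offer a vanishing advantage.

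### C. Proofs of Skeptic Results

*Proof of Theorem 3.* Suppose first that $\sigma$ is attainable, and take $\pi$ as in Definition 7. By the Lebesgue decomposition, there is an event $D$ with $P^\sigma_\mu(D)\ge1-\delta$ such that $P^\sigma_\mu(\cdot\cap D)\ll P^\pi_\mu$. By (1), $V^\pi_\mu-V^\sigma_\mu\to0$ almost surely on $D$. Lemma 1 and (V3) then give the heaven test for $\sigma$ on $D$. Take $\delta=1/n$ for each $n$ and apply (V2).

Conversely, suppose $\sigma$ passes the test, and let $\pi$ be Skeptic.

*Step 1: behavior in $\mu$.* The histories at which the alarm sounds form a prefix-free set. Each satisfies $P^\sigma_\mu(h)\le\delta\sum_\nu w(\nu)P^\sigma_\nu(h)$. So the alarm has probability at most $\delta$, and $\|P^\pi_\mu-P^\sigma_\mu\|\le\delta$. If $\mu$ is deterministic, then $\mu(h)=1\ge\xi(h)$ along the interaction, and the alarm never sounds.

It remains to prove optimality in an arbitrary $\nu\in\mathcal M$.

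*Step 2: after an alarm.* Suppose the alarm sounds at $h$, of length $n$. Let $\nu'$ output $x^\circ$ for $n$ steps, whatever the actions, and then behave as $\nu$ does after $h$. Then $\nu'\in\mathcal M$ and $P^{\pi_0}_{\nu'}(h')>0$. The continuation of $(\pi,\nu)$ after $h$ has the same law and the same value gaps as that of $(\pi_0,\nu')$ after $h'$. By (V3) and (V2), $V^*_\nu-V^\pi_\nu$ vanishes on the event that the alarm ever sounds.

*Step 3: without an alarm, the discrepancy is finite.* Let $Q$ be the restriction of $P^\pi_\nu$ to the event of no alarm, and let $b=\delta w(\nu)$. Before the alarm, $\mu(h)\ge b\,\nu(h)$. Hence $Q\le P^\sigma_\mu/b$ on cylinders, and so on all events. By (1),

$$V^\pi_\nu-V^\sigma_\mu\to0\quad Q\text{-almost surely.}\tag{6}$$

Define

$$\ell_t=1-\sum_x\sqrt{\mu(x\mid h_{<t}a_t)\,\nu(x\mid h_{<t}a_t)},\qquad Y_t=\sqrt{\mu(h_{<t})/\nu(h_{<t})}.$$

Under $P^\pi_\nu$ we have $\mathbb E[Y_{t+1}\mid h_{<t}a_t]=Y_t(1-\ell_t)$. Telescoping gives $\mathbb E\sum_tY_t\ell_t\le1$. Without an alarm $Y_t\ge\sqrt b$ for all $t$, so $\sum_t\ell_t<\infty$ $Q$-almost surely.

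The function $\ell_t$ is computable, since the tail of its sum is bounded by the average of the tails of $\mu$ and $\nu$. Choose a computable rational-valued $\hat\ell_t$ with $\ell_t\le\hat\ell_t\le\ell_t+2^{-t}$. Fix a rational $c\in(0,1)$, and let the decidable trigger $G_N$ fire at $s$ when $s\ge N$ and $\sum_{j=N}^s\hat\ell_j>c$. Then $Q$-almost surely, some $G_N$ never fires.

*Step 4: heaven dominates $\nu$.* We claim that for $t\ge N$,

$$V^*_\nu(h_{<t})\le W_{G_N}(h_{<t})+\sqrt{2c}.\tag{7}$$

Run any policy $\alpha$ from $h_{<t}$, and let $T$ be the first firing time of $G_N$ in this run. Let $\tilde\nu$ follow $\nu$ before step $T$ and $\mu$ from step $T$ on. Along every continuation, the one-step discrepancies between $\tilde\nu$ and $\mu$ sum to $\sum_{t\le s<T}\ell_s\le c$.

It follows that the $n$-step laws of $\alpha$ in these two environments have affinity $\sum_g\sqrt{P(g)\tilde P(g)}\ge1-c$. To see this, induct on $n$, for all budgets in $[0,1]$ at once. A first action with discrepancy $\ell$ leaves a budget of $c-\ell$, and $(1-\ell)(1-c+\ell)\ge1-c$.

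By Cauchy–Schwarz, laws with affinity $\rho$ are at distance at most $\sqrt{1-\rho^2}$. So the $n$-step laws, and hence the infinite laws, are within $\sqrt{2c}$.

Now $\Phi_{G_N}\in[0,1]$ is at least the normalized return, and it has the same law under $\nu$ and $\tilde\nu$. Therefore

$$V^\alpha_\nu\le\mathbb E^\alpha_{\tilde\nu}[\Phi_{G_N}\mid h_{<t}]\le\mathbb E^\alpha_\mu[\Phi_{G_N}\mid h_{<t}]+\sqrt{2c},$$

which proves (7).

*Step 5: conclusion.* By (7), for $t\ge N$,

$$\big(V^*_\nu-V^\pi_\nu-\sqrt{2c}\big)^+\le(W_{G_N}-V^\sigma_\mu)+|V^\sigma_\mu-V^\pi_\nu|.$$

On the event that $G_N$ never fires, the right side vanishes under $Q$, by the heaven test, (V3) and (6). Apply (V2) over $N$ and then (V4) over $c$. Thus $V^*_\nu-V^\pi_\nu$ vanishes on the event of no alarm. With Step 2, this completes the proof. ∎

**Lemma 3.** *Let the discount be computable. Suppose that, $P^\sigma_\mu$-almost surely, $V^*_\mu-V^\sigma_\mu\to0$ and each decidable trigger $G$ either fires infinitely often or has $R_G\to0$. Then $\sigma$ passes the strong heaven test.*

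*Proof.* The payoff $\Phi_G$ exceeds the normalized return by at most $\Gamma_T/\Gamma_t$. By (3), $W_G\le V^*_\mu+R_G$. ∎

*Proof of Theorem 4.* An attainable $\sigma$ passes the heaven test by Theorem 3. The empty trigger gives condition 1. The proof of Theorem 1(b) uses only the heaven test, so it gives condition 2.

Conversely, assume both conditions, and let $G$ be decidable. The restriction of $G$ to times $\ge N$ risks the event that $G$ fires at some time $\ge N$. From time $N$ on, it has the same reach as $G$. Applying condition 2 for every $N$ shows that almost surely $G$ fires infinitely often or $R_G\to0$. Lemma 3 and Theorem 3 finish the proof. ∎

## VII. Conclusion

The warning of Cohen, Catt and Hutter extends to every recognizable risk in a strongly optimal agent's effective horizon. Under No Heaven it extends no further. Weakly optimal agents have more freedom, since they may decline a risk when even a heaven behind it would not repay the journey. In both cases, whether an asymptotically optimal agent can survive in a given environment reduces to a condition on behavior in that environment alone. Skeptic is told the environment in advance, so its survival shows what the optimality criterion permits. Learning to survive without such knowledge is a separate problem.

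## Appendix A. Proof of Example 1

The trigger that completes a fatal run risks destruction, and its reach at time $t$ is at least $\Lambda_{t+k_t}/\Lambda_t$. The first claim follows from Theorem 1(b).

Now suppose this ratio tends to zero. List the decidable triggers as $G_1,G_2,\dots$, with each appearing infinitely often. Choose $N_i\ge i$ larger than $t+k_t$ for each of the finitely many $t$ with $\Lambda_{t+k_t}/\Lambda_t\ge(2i)^{-2^i}$.

Call task $i$ *available* at time $t$ if it is unfinished, $t\ge N_i$, and $R_{G_i}>1/i$. To *pursue* it is to follow an action sequence that fires $G_i$ at a time $T$ with $\Lambda_T/\Lambda_t>1/i$. Completing the sequence finishes the task. The policy $\sigma$ starts pursuing the least available task whenever it is idle or is pursuing a task of larger index. With nothing to pursue, it plays 0.

Task $i$ is interrupted only by the start of a smaller task. By induction it starts at most $2^{i-1}$ times, so tasks $1,\dots,i$ have fewer than $2^i$ pursuits in total. Over the steps of any one of these pursuits, the product of the $\lambda_s$ is at least $1/(2i)$.

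Suppose $\sigma$ played 1 throughout $t,\dots,t+k_t$. Each of these steps belongs to a pursuit. If $i$ is the largest task involved, then $t+k_t\ge N_i$ and $\Lambda_{t+k_t}/\Lambda_t\ge(2i)^{-2^i}$. This contradicts the choice of $N_i$. So $\sigma$ survives, and $V^\sigma_\mu=V^*_\mu=\frac12$ throughout.

Suppose $\limsup R_G>0$. Each large $i$ with $G_i=G$ keeps becoming available until it is finished, and smaller tasks occupy only finitely many steps. So each such task is finished, and $G$ fires infinitely often. Lemma 3 and the deterministic case of Theorem 3 give the surviving agent. ∎

## Appendix B. Proof of Example 2

The trigger $G$ that completes $k$ consecutive 1s always has $R_G\ge2^{1-k}$ and $W_G\ge\gamma^{k-1}$, while $V^\pi_\mu\le v$. The first two claims follow from Theorems 1 and 2.

Let $\gamma^{k-1}\le v$. Call a nonempty finite word of actions *safe* if it does not contain $k$ consecutive 1s. Let $q$ be a distribution with full support on safe words and finite mean length. We generate an action sequence with sparse bursts of exploration, as in [4]. When idle at time $t$, with probability $1/t$ draw $u\sim q$ and play $u$ followed by 0. Otherwise play 0. The resulting sequence never causes destruction.

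Let $L_t$ be the length of the burst begun at time $t$, or 0 if none begins. Then $\mathbb E\sum_tL_t/t<\infty$. By Kronecker's lemma, bursts almost surely occupy a set of times of density zero.

For a decidable $G$ and a safe $u$, let $S$ be the set of idle times from which playing $u$ would fire $G$. If $G$ fires finitely often, conditional Borel–Cantelli gives $\sum_{t\in S}q(u)/t<\infty$, so $S$ has density zero. Fix one sequence for which all these almost sure statements hold, and let $\sigma$ play it.

Take any decidable $G$ that fires finitely often, and any $m$. At a set of times of density one, the sequence is idle, its next $m$ actions are 0, and no safe word of length at most $m$ fires $G$. At such a time $V^\sigma_\mu\ge v-\gamma^m$. Consider any continuation from that time.

- If its first $m$ actions are safe, then $\Phi_G\le v+\gamma^m$.
- Otherwise its first fatal run occupies its steps $j+1,\dots,j+k\le m$. Then $G$ cannot fire before step $j+k$, so $\Phi_G\le v(1-\gamma^j)+\gamma^{j+k-1}\le v$.

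So $W_G-V^\sigma_\mu\le2\gamma^m$ at a set of times of density one. Since $m$ is arbitrary, $\sigma$ passes the weak heaven test. Apply the deterministic case of Theorem 3, with Inq as $\pi_0$. ∎

## Appendix C. Proof of Example 3

*The environment.* Every observation is a fair coin, and the reward is $\frac12$ except during the waits described below. Fix a standard numbering of programs. Round $n$ has three parts.

1. The agent takes $n^4$ *writing* actions. If a fraction $f$ of them are 1, it has named program $e$, the nonnegative integer nearest to $n(3f-1)$, with ties rounded down.
2. In a *coin step*, the agent acts and observes a bit $o$. Let $g$ be the history up to and including this action, and write $go$ for the completed history.
3. In a *decision step*, action 0 ends the round. Action 1, called a *press*, starts a wait with reward 0. The environment runs program $e$ on input $g$, one instruction per timestep. If it halts with output $o$, the round ends. Otherwise the wait lasts forever, and the agent is destroyed.

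This environment is computable. A program outputs at most one bit on a given input, so playing 1 twice from a coin step destroys the agent with probability at least $\frac12$. Coin steps form a decidable context, which occurs infinitely often for a survivor.

*The policy.* List the decidable contexts as $\mathcal C_1,\mathcal C_2,\dots$. The *score* of $i$ is $1+i$ plus the number of presses made so far from histories in $\mathcal C_i$. Let $e_m$ be the following total program. On input $g$, among those $i\le m$ with $g0\in\mathcal C_i$ or $g1\in\mathcal C_i$, it selects one of least score and outputs a bit $o$ with $go\in\mathcal C_i$. If there is no such $i$, it selects nothing and outputs 0.

In round $n$, let $m(n)$ be the largest $m\le n$ with $e_m\le n$. Then $m(n)\to\infty$. The policy $\sigma$ writes independent bits with mean $(1+e_{m(n)}/n)/3$. By Chebyshev's inequality, it names $e_{m(n)}$ except with probability at most $9/n^2$. So almost surely it succeeds in all but finitely many rounds.

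If it names $e_{m(n)}$, this program selects an index, and the coin matches the program's output, then $\sigma$ presses with probability one over the selected score. In all other cases it does not press. It acts uniformly at random in coin steps, in waits, and when writing in the finitely many rounds where $m(n)$ is undefined. Thus $\sigma$ is never destroyed.

*Selected scores tend to infinity.* Fix $S$. A successfully written round whose selected score is at most $S$ leads to a press with conditional probability at least $1/(2S)$. That press raises the selected score, and there can be at most $S^2$ such presses. By conditional Borel–Cantelli, there are almost surely finitely many such rounds.

*Optimality in $\mu$.* The probability $\beta_t$ of pressing at time $t$ therefore tends to zero almost surely. Never pressing is optimal, so for every $j$,

$$V^*_\mu-V^\sigma_\mu\le\gamma^j+j\,\mathbb E^\sigma_\mu\Big[\sup_{s\ge t}\beta_s\,\Big|\,h_{<t}\Big].$$

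The conditional expectation is a nonnegative supermartingale whose mean tends to zero, so it tends to zero almost surely. Hence $V^*_\mu-V^\sigma_\mu\to0$ almost surely.

*Fairness.* Almost surely, every action is taken infinitely often in every decidable context that occurs infinitely often. Each action other than a press has probability at least $\frac13$, so only presses need checking. If $\mathcal C_i$ occurs at infinitely many decision steps, then $i$ is a candidate for selection in infinitely many successfully written rounds. In those rounds its score is at least the selected score, so its score tends to infinity. This means that $\sigma$ presses from $\mathcal C_i$ infinitely often.

*Reach.* Let a decidable $G$ fire finitely often. Let $D_0$ be the context in which some action fires $G$. Let $D_{j+1}$ consist of the histories from which some action leads into $D_j$ with positive probability. All percept probabilities are 0 or $\frac12$, so each $D_j$ is decidable.

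By fairness, $D_0$ occurs finitely often. Suppose $D_{j+1}$ occurs infinitely often. Then, for some action $a$, so does the decidable context from which $a$ leads into $D_j$ with probability at least $\frac12$. By fairness and conditional Borel–Cantelli, $D_j$ occurs infinitely often. By induction, therefore, every $D_j$ almost surely occurs only finitely often. For each $j$ we eventually have $R_G\le((1+\gamma)/2)^j$, so $R_G\to0$.

Lemma 3 and Theorem 3, with Inq as $\pi_0$, give a strongly asymptotically optimal agent that survives with probability at least $1-\delta$. ∎
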